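\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathbf{C}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dup}{\overline{\mathbb{D}}}
\newcommand{\Dlow}{\underline{\mathbb{D}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cleq}{\sqsubseteq}
\newcommand{\cgeq}{\sqsupseteq}
\newcommand{\ncleq}{\not\sqsubseteq}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Characterization of Distributed Spaces\\
in Completely Distributive Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spatial constraint system each agent is modelled by a join-preserving
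self-map of a complete lattice. The \emph{distributed space} of a possibly
infinite group is the greatest such map below those of its members. Guzm\'an,
Knight, Quintero, Ram\'irez, Rueda and Valencia proved that, if the lattice is
completely distributive, the value of this map at $c$ is a meet taken over all
ways of splitting $c$ among the members. Their proof establishes that this meet
is monotonic in $c$, preserves finite joins and is continuous. We prove the
same theorem without verifying any of these properties. We bound the
distributed space from below by a function, of a kind introduced by Raney,
whose form makes it preserve joins. One instance of the distributive law then
closes the gap. As consequences we recover the compositional laws for subgroups
in completely distributive lattices, and an identity for Minkowski addition.
\end{abstract}

\section{Introduction}

A group of agents can hold information that none of its members holds. If one
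agent has a premise and another has a rule that applies to it, the conclusion
is available to the pair. Epistemic logic calls this \emph{distributed
knowledge}~\cite{HM}. It can be described from the outside, by treating the
group as one more agent, or from the inside, by listing the ways in which the
members could contribute to a conclusion. This paper is about why the two
descriptions agree.

\emph{Context.} In a spatial constraint system~\cite{KPPV}, pieces of
information form a complete lattice $(\C,\cleq)$, and each agent $k$ has a
join-preserving map $\s_k:\C\to\C$. Guzm\'an et al.~\cite{G20} represent a
group $K$ by the greatest join-preserving map $\D_K$ below all the $\s_k$ with
$k\in K$. Their main characterization~\cite[Th.~4]{G20} says that if $\C$ is
completely distributive then, for every finite or infinite $K$,
\begin{equation}\label{eq:main}
\D_K(c)=\bigsqcap\Big\{\bigsqcup_{k\in K}\s_k(a_k)\ \Big|\
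(a_k)_{k\in K}\in\C^K \text{ and } \bigsqcup_{k\in K}a_k\cgeq c\Big\}.
\end{equation}
The inequality $\cleq$ is easy. For the other one, they show that the
right-hand side preserves joins as a function of $c$. This takes a proof of
monotonicity, a calculation for binary joins that uses distributivity twice,
and a calculation for directed joins that uses it again, with choice functions
whose values are $K$-tuples.

\emph{This work.} We avoid the question of whether the right-hand side
of~\eqref{eq:main} preserves joins. We look instead at
\[
c\ \longmapsto\ \bigsqcup_{t\,:\,c\,\ncleq\, t}\
\bigsqcap\{\s_k(x)\mid k\in K,\ x\ncleq t\}.
\]
In any complete lattice, this function visibly preserves joins and lies below
each $\s_k$ with $k\in K$, so it lies below $\D_K$. It is also a join of meets.
When the distributive law rewrites it as a meet of joins, each of those joins
turns out to be a term of~\eqref{eq:main}. That finishes the proof.

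\subsection*{Contributions and Organization.}
Sections~\ref{sec:back} and~\ref{sec:scs} fix the definitions. The rest of the
paper contains the following.
\begin{enumerate}
\item We prove~\eqref{eq:main} for all completely distributive lattices and all
groups. The theorem is stated in Section~\ref{ssec:cd}. Its proof, in
Section~\ref{ssec:proof-main}, uses only the definitions and
Remark~\ref{rmk:space}.
\item Under the same hypothesis, we derive the laws of~\cite[Th.~5]{G20} that
compute the space of a group from those of two subgroups
(Section~\ref{ssec:comp}).
\item We specialize to dilations on an abelian group, allowing any number of
structuring elements (Section~\ref{sec:app}).
\end{enumerate}
The contribution is the proof. The formula and the auxiliary function both come
from earlier work, which we discuss in Section~\ref{sec:rel}.

\section{Background}\label{sec:back}

Let $(\C,\cleq)$ be a complete lattice, with joins $\bigsqcup$ and meets
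$\bigsqcap$. We read $d\cgeq c$ as ``$d$ entails $c$''. Accordingly, the bottom
$\bigsqcup\emptyset$ is called $\true$ and the top $\bigsqcap\emptyset$ is
called $\false$. Functions are ordered pointwise. A self-map $f$
\emph{preserves joins} if $f(\bigsqcup S)=\bigsqcup_{c\in S}f(c)$ for every
$S\subseteq\C$, the empty set included. Such a map is monotonic.

\begin{definition}[Complete Distributivity]
The lattice $\C$ is \emph{completely distributive} if every family
$(y_{ij})_{i\in I,\,j\in J_i}$ in $\C$ satisfies
\begin{equation}\label{eq:cd}
\bigsqcup_{i\in I}\ \bigsqcap_{j\in J_i}y_{ij}
=\bigsqcap_{\varphi\in\prod_{i\in I}J_i}\ \bigsqcup_{i\in I}y_{i\,\varphi(i)}.
\end{equation}
\end{definition}

\section{Spatial Constraint Systems}\label{sec:scs}

\begin{definition}[Spaces and Distributed Spaces~\cite{KPPV,G20}]
A \emph{space function} is a self-map of $\C$ that preserves joins. A
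\emph{spatial constraint system} (scs) is a triple
$(\C,\cleq,(\s_i)_{i\in G})$, where $\C$ is a complete lattice, $G$ is any set
of agents and each $\s_i$ is a space function. The \emph{distributed space} of
a group $K\subseteq G$ is
\[
\D_K=\max\{f \mid f \text{ is a space function and } f\cleq\s_k
\text{ for all } k\in K\}.
\]
\end{definition}

\begin{remark}\label{rmk:space}
The maximum exists: since joins commute with joins, the pointwise join of all
these $f$ is again one of them. In~\cite{G20}, space functions are required to
preserve $\true$, binary joins and directed joins. This is equivalent to our
definition, because $\bigsqcup S$ is the directed join of the joins of the
finite subsets of $S$.
\end{remark}

\section{Distributed Information}\label{sec:dist}

Fix an scs $(\C,\cleq,(\s_i)_{i\in G})$ and a group $K\subseteq G$.

\subsection{Upper and Lower Bounds}

\begin{definition}
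A \emph{splitting} of $c\in\C$ is a tuple $(a_k)_{k\in K}\in\C^K$ such that
$\bigsqcup_{k\in K}a_k\cgeq c$. Define
\begin{align*}
\Dup_K(c)&=\bigsqcap\Big\{\bigsqcup_{k\in K}\s_k(a_k)\ \Big|\
(a_k)_{k\in K}\text{ is a splitting of }c\Big\},\\
\Dlow_K(c)&=\bigsqcup_{t\,:\,c\,\ncleq\, t} m(t),
\qquad\text{where}\quad
m(t)=\bigsqcap\{\s_k(x)\mid k\in K,\ x\in\C,\ x\ncleq t\}.
\end{align*}
\end{definition}

Thus $\Dup_K(c)$ is the right-hand side of~\eqref{eq:main}. To read $\Dlow_K$,
think of meets as disjunctions and joins as conjunctions. Then $m(t)$ asserts
that some member of $K$ holds something that $t$ does not entail, and
$\Dlow_K(c)$ asserts this of every $t$ that is too weak to entail $c$.

\begin{example}
Let $\C=\{\true,p,\neg p,\false\}$ be the four-element boolean algebra, and let
$K=\{1,2\}$. As in~\cite{G20}, let $\s_1$ exchange $p$ and $\neg p$, let $\s_2$
send $p$ to $\false$, and let both maps fix the other elements. Then
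$m(\true)=m(p)=\true$ and $m(\neg p)=\neg p$. Hence $\Dlow_K$ sends $p$ and
$\false$ to $\neg p$, and the other two elements to $\true$.
\end{example}

\subsection{Distributed Spaces in Completely Distributive Lattices}
\label{ssec:cd}

\begin{theorem}\label{thm:main}
Let $(\C,\cleq,(\s_i)_{i\in G})$ be an scs whose lattice is completely
distributive. For every $K\subseteq G$, finite or infinite,
\[
\Dlow_K=\D_K=\Dup_K.
\]
\end{theorem}

The second equality is~\cite[Th.~4]{G20}. We prove both at once in
Section~\ref{ssec:proof-main}. The next example shows that the hypothesis
cannot simply be dropped.

\begin{example}
Let $\C$ be the five-element lattice $\mathbf{M}_3$, with atoms $u,v,w$, and
let $K=\{1,2\}$. Take the space functions that send $(u,v,w)$ to
$(u,v,\false)$ for $\s_1$, and to $(w,\false,\false)$ for $\s_2$. Then
$\D_K(u)\cleq u\sqcap w=\true$ and $\D_K(v)\cleq v$, so
$\D_K(\false)=\D_K(u\sqcup v)\cleq v$. The only splitting $(a_1,a_2)$ of
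$\false$ in which neither $\s_1(a_1)$ nor $\s_2(a_2)$ is $\false$ is $(v,u)$,
and $\s_1(v)\sqcup\s_2(u)=v\sqcup w=\false$. Hence
$\Dup_K(\false)=\false\neq\D_K(\false)$.
\end{example}

\subsection{Compositionality of Distributed Spaces}\label{ssec:comp}

Write $c\ominus a=\bigsqcap\{e\in\C\mid a\sqcup e\cgeq c\}$. The following laws
follow from the two-agent case of Theorem~\ref{thm:main}, as we show in
Section~\ref{ssec:proof-comp}.

\begin{theorem}[{\cite[Th.~5]{G20}}]\label{thm:comp}
Let $(\C,\cleq,(\s_i)_{i\in G})$ be an scs whose lattice is completely
distributive. For all $J,K\subseteq G$ and $c\in\C$, each of the following
equals $\D_{J\cup K}(c)$:
\begin{enumerate}
\item $\bigsqcap\{\D_J(a)\sqcup\D_K(b)\mid a,b\in\C,\ a\sqcup b\cgeq c\}$;
\item $\bigsqcap\{\D_J(a)\sqcup\D_K(c\ominus a)\mid a\in\C\}$;
\item $\bigsqcap\{\D_J(a)\sqcup\D_K(c\ominus a)\mid a\in\C,\ a\cleq c\}$.
\end{enumerate}
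\end{theorem}

\section{Applications to Minkowski Addition}\label{sec:app}

Let $M$ be an abelian group, for instance a module. For $X,A\subseteq M$ put
$X\oplus A=\{x+a\mid x\in X,\ a\in A\}$. The powerset of $M$, ordered by
inclusion, is completely distributive, and the \emph{dilation}
$\delta_A(X)=X\oplus A$ is a space function on it.

\begin{corollary}
Let $(A_k)_{k\in K}$ be any family of subsets of $M$, let $\s_k=\delta_{A_k}$,
and let $A=\bigcap_{k\in K}A_k$ (so $A=M$ if $K$ is empty). Then
$\D_K=\delta_A$, and for every $X\subseteq M$,
\[
X\oplus A=\bigcap\Big\{\bigcup_{k\in K}(X_k\oplus A_k)\ \Big|\
X_k\subseteq M,\ \bigcup_{k\in K}X_k\supseteq X\Big\}.
\]
\end{corollary}

\begin{proof}
The space function $\delta_A$ is below each $\s_k$, hence below $\D_K$.
Conversely, as in~\cite{G20}, it is enough to compare the two maps on
singletons, since both preserve unions. There we have
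$\D_K(\{x\})\subseteq\bigcap_{k}(x+A_k)=x+A=\delta_A(\{x\})$. The displayed
identity is now Theorem~\ref{thm:main}.
\end{proof}

For two sets the equality $\D_K=\delta_A$ is~\cite[Th.~7]{G20}. Since $\ominus$
is set difference in this lattice, Theorem~\ref{thm:comp}(3) also gives the law
found there:
\[
X\oplus(A_1\cap A_2)=\bigcap_{Y\subseteq X}
\big((Y\oplus A_1)\cup((X\setminus Y)\oplus A_2)\big).
\]

\section{Proofs of Section~\ref{sec:dist}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof-main}

We show that $\Dlow_K\cleq\D_K\cleq\Dup_K\cleq\Dlow_K$. Distributivity is used
only in part~III, and only once.

\medskip\noindent
\textbf{I. $\Dlow_K\cleq\D_K$.}
We have $\bigsqcup S\ncleq t$ if and only if $c\ncleq t$ for some $c\in S$.
Hence $\Dlow_K$ preserves joins. If $k\in K$ and $c\ncleq t$, then $\s_k(c)$ is
one of the terms of the meet $m(t)$. Hence $\Dlow_K\cleq\s_k$. By the
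maximality of $\D_K$, we get $\Dlow_K\cleq\D_K$.

\medskip\noindent
\textbf{II. $\D_K\cleq\Dup_K$.}
For every splitting $(a_k)_{k\in K}$ of $c$,
\[
\D_K(c)\ \cleq\ \D_K\Big(\bigsqcup_{k\in K}a_k\Big)
\ =\ \bigsqcup_{k\in K}\D_K(a_k)\ \cleq\ \bigsqcup_{k\in K}\s_k(a_k).
\]

\medskip\noindent
\textbf{III. $\Dup_K\cleq\Dlow_K$.}
Fix $c$ and let $T=\{t\in\C\mid c\ncleq t\}$. By~\eqref{eq:cd},
\begin{equation}\label{eq:once}
\Dlow_K(c)\ =\ \bigsqcup_{t\in T}\ \bigsqcap_{k\in K,\ x\,\ncleq\, t}\s_k(x)
\ =\ \bigsqcap_{\varphi}\ \bigsqcup_{t\in T}\s_{k_t}(x_t),
\end{equation}
where $\varphi$ ranges over the functions that assign to each $t\in T$ a pair
$(k_t,x_t)\in K\times\C$ with $x_t\ncleq t$. Fix $\varphi$ and collect the
$x_t$ by agent:
\[
a_k=\bigsqcup\{x_t\mid t\in T,\ k_t=k\},
\qquad
d=\bigsqcup_{k\in K}a_k=\bigsqcup_{t\in T}x_t.
\]
If $d$ were in $T$, we would have both $x_d\ncleq d$ and $x_d\cleq d$. So
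$d\cgeq c$, that is, $(a_k)_{k\in K}$ is a splitting of $c$. Since each $\s_k$
preserves joins,
\[
\bigsqcup_{t\in T}\s_{k_t}(x_t)\ =\ \bigsqcup_{k\in K}\s_k(a_k)
\ \cgeq\ \Dup_K(c).
\]
This holds for every $\varphi$, so~\eqref{eq:once} gives
$\Dlow_K(c)\cgeq\Dup_K(c)$.\qed

\begin{remark}
Empty index sets need no separate treatment. If $c=\true$, then $T$ is empty,
the only $\varphi$ is the empty function, and both sides of~\eqref{eq:once} are
$\true$. If $K$ is empty and $c\neq\true$, there is no $\varphi$, and both
sides are $\false$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:comp}}\label{ssec:proof-comp}

Call the three meets $e_1,e_2,e_3$. A space function is below $\s_i$ for all
$i\in J\cup K$ exactly when it is below both $\D_J$ and $\D_K$. So
$\D_{J\cup K}$ is the distributed space of two agents with space functions
$\D_J$ and $\D_K$, and Theorem~\ref{thm:main} gives $\D_{J\cup K}(c)=e_1$.

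By distributivity,
$a\sqcup(c\ominus a)=\bigsqcap\{a\sqcup e\mid a\sqcup e\cgeq c\}\cgeq c$. Thus
every term of $e_2$ is a term of $e_1$. Every term of $e_3$ is a term of $e_2$,
so $e_1\cleq e_2\cleq e_3$.

Finally, let $a\sqcup b\cgeq c$ and put $a'=a\sqcap c$. Then
$a'\sqcup b=(a\sqcup b)\sqcap(c\sqcup b)\cgeq c$, so $c\ominus a'\cleq b$.
Therefore
\[
e_3\ \cleq\ \D_J(a')\sqcup\D_K(c\ominus a')\ \cleq\ \D_J(a)\sqcup\D_K(b),
\]
which shows that $e_3\cleq e_1$.\qed

\section{Conclusions and Related Work}\label{sec:rel}

In any scs, the distributed space lies between a join of meets and a meet of
joins. In a completely distributive lattice, one use of the defining law shows
that the two bounds coincide. The monotonicity, finite-join preservation and
continuity of $\Dup_K$, which carry the proof in~\cite{G20}, are then
consequences of the theorem. The argument needs no representation theorem for
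completely distributive lattices, no approximation relation and no adjoints.

\subsection{Related Work}

\paragraph{Constraint Systems}
Spatial constraint systems are due to Knight, Palamidessi, Panangaden and
Valencia~\cite{KPPV}. Formula~\eqref{eq:main} appears for finite distributive
lattices in~\cite{G19} and for completely distributive lattices in~\cite{G20}.
The latter is the only earlier proof we know that covers arbitrary groups in
this generality. Part~II above is the easy half of that proof, unchanged.
Parts~I and~III replace the rest of it, including its key
lemma~\cite[Lemma~2]{G20}.

\paragraph{Meets of Join-Preserving Maps}
To our knowledge, the two-map case of~\eqref{eq:main} goes back to Hutton's
work on fuzzy uniformities~\cite{Hut}, where the maps are also extensive.
Algorithms for such meets in finite lattices are studied in~\cite{QRRV}.

\paragraph{Raney's Transforms}
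The construction of $\Dlow_K$ comes from Raney's theory of tight Galois
connections~\cite{Ran}. In Santocanale's notation~\cite{San}, put
$f^{\wedge}(t)=\bigsqcap_{x\ncleq t}f(x)$ and
$f^{\vee}(c)=\bigsqcup_{c\ncleq t}f(t)$. Then $\Dlow_K=\sigma^{\wedge\vee}$,
where $\sigma$ is the pointwise meet of the $\s_k$, and the fact that $f^\vee$
preserves joins is~\cite[Lemma~8]{San}. For completely distributive lattices,
the equality $\Dlow_K=\D_K$ follows at once from~\cite[Lemma~11]{San}, and we
claim no novelty for it. With a single agent whose space function is the
identity, it is Raney's identity
$c=\bigsqcup_{c\ncleq t}\bigsqcap_{x\ncleq t}x$, and the step $d\notin T$ in
part~III is the usual diagonal argument for that identity. What we add is the
observation that the same argument, applied to pairs of an agent and a
constraint, produces splittings and so proves~\eqref{eq:main} directly. None of
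these results is assumed in our proof.

\paragraph{Other related work}
Every splitting of $c$ has a component outside each set $\{x\mid x\cleq t\}$
with $c\ncleq t$. In this respect the equality $\Dlow_K=\Dup_K$ is a
lattice-valued relative of the min-max theorem of Edmonds and
Fulkerson~\cite{EF} for blocking families of sets.

\begin{thebibliography}{10}

\bibitem{EF}
J.~Edmonds, D.~R. Fulkerson, Bottleneck extrema, J. Combinatorial Theory 8
(1970) 299--306.

\bibitem{G19}
M.~Guzm\'an, S.~Knight, S.~Quintero, S.~Ram\'irez, C.~Rueda, F.~Valencia,
Reasoning about distributed knowledge of groups with infinitely many agents,
in: CONCUR 2019, LIPIcs 140, 2019.

\bibitem{G20}
M.~Guzm\'an, S.~Knight, S.~Quintero, S.~Ram\'irez, C.~Rueda, F.~Valencia,
Algebraic structures from concurrent constraint programming calculi for
distributed information in multi-agent systems, arXiv:2010.10667, 2020.

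\bibitem{HM}
J.~Y. Halpern, Y.~Moses, Knowledge and common knowledge in a distributed
environment, J. ACM 37 (1990) 549--587.

\bibitem{Hut}
B.~Hutton, Uniformities on fuzzy topological spaces, J. Math. Anal. Appl. 58
(1977) 559--571.

\bibitem{KPPV}
S.~Knight, C.~Palamidessi, P.~Panangaden, F.~D. Valencia, Spatial and epistemic
modalities in constraint-based process calculi, in: CONCUR 2012, LNCS 7454,
Springer, 2012.

\bibitem{QRRV}
S.~Quintero, S.~Ram\'irez, C.~Rueda, F.~Valencia, Counting and computing
join-endomorphisms in lattices, in: RAMiCS 2020, LNCS 12062, Springer, 2020.

\bibitem{Ran}
G.~N. Raney, Tight Galois connections and complete distributivity, Trans. Amer.
Math. Soc. 97 (1960) 418--426.

\bibitem{San}
L.~Santocanale, The involutive quantaloid of completely distributive lattices,
in: RAMiCS 2020, LNCS 12062, Springer, 2020, pp. 286--301. Lemma numbers refer
to arXiv:1911.01085.

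\end{thebibliography}

\end{document}
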